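# A short proof of consistency for bootstrap shrinkage weights of non-diagonal spectral density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fiecas and von Sachs shrink the smoothed periodogram matrix towards a diagonal target and estimate the optimal weight by the multivariate Time-Frequency Toggle (TFT) bootstrap. Their main theorem asserts that this estimate is consistent. We give a short, elementary proof for linear processes of fixed dimension with finite fourth moments, at every frequency where the spectral density matrix is not diagonal. The proof works for any square-integrable diagonal target and needs neither a central limit theorem nor autoregressive approximation. The original argument also requires non-diagonality, although the original statement omits it, and we show that the theorem is false without it. Our counterexample also disproves their Mallows-metric theorem for the smoothed periodogram, which we prove after correcting its centering.

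**Keywords and phrases:** Bootstrap, multivariate time series, shrinkage weight, spectral density matrix.

## 1. Introduction

Smoothed periodogram matrices are often badly conditioned, and a common remedy is to average them with a more stable target. Böhm and von Sachs [4, 5] used a one-factor model and a multiple of the identity, and Fiecas and Ombao [8] used a vector autoregression. Fiecas and von Sachs [9] chose a diagonal matrix of univariate autoregressive spectra. They estimated the optimal weight $W_T(\omega)$ by a multivariate version of the TFT bootstrap of Kirch and Politis [13]. Their theory culminates in Theorem 5.3 of [9], which states that the estimate satisfies $\widehat W_T(\omega)-W_T(\omega)=o_p(1)$.

The proof in [9], the only one we know, passes through two distributional approximations, their Theorems 5.1 and 5.2. These draw on the central limit theorem for smoothed periodograms [6], on Berk's theory of autoregressions of growing order [1], and on bootstrap limit theory [10, 13]. We avoid all of these. A single inequality bounds the weight in terms of the smoothed periodogram alone, so the autoregressive fits never have to be analyzed. What remains is to compute a mean and bound a variance, once for the data and once for the bootstrap.

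The closest earlier ideas are those of Ledoit and Wolf [14] and Böhm and von Sachs [4, Theorems 3.4 and 3.9]. They showed by asymptotic expansion, for specific targets, that misspecification drives the optimal weight to zero. Our inequality is a finite-sample form of this observation, which is why it also applies to the bootstrap distribution.

The statement in [9] needs one correction. The last step of its proof requires a denominator to have a positive limit. That limit, called $C^2$ there, is the squared norm of the off-diagonal part of the spectral density matrix $f(\omega)$. We prove the theorem whenever $C>0$, under weaker hypotheses. We also give an example with $C=0$ that satisfies every printed hypothesis and violates the conclusion. Thus the theorem as printed cannot be proved without a further condition.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The main theorem is proved in Appendix A. Appendices B and C contain the complementary results and are not needed for it.

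## 2. The shrinkage estimator and its bootstrap

Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. For random matrices, put
$$\operatorname{cov}(S,D)=\operatorname{Re}\mathbb E\operatorname{tr}\{(S-\mathbb ES)(D-\mathbb ED)^*\},$$
$\operatorname{var}(S)=\operatorname{cov}(S,S)$ and $\operatorname{sd}(S)=\operatorname{var}(S)^{1/2}$. The letter $c$ denotes constants that do not depend on $T$.

### 2.1. The smoothed periodogram

We observe $X(1),\dots,X(T)\in\mathbb R^P$, with $P$ fixed, and assume the following.

**(A1)** $X(t)=\sum_{u\in\mathbb Z}\Psi_u\varepsilon(t-u)$, where $\sum_u\|\Psi_u\|<\infty$ and the $\varepsilon(t)$ are i.i.d., centered, and have finite fourth moments.

**(A2)** The kernel $K$ is real, with $\int K=1$ and $\kappa=\int|K|<\infty$. The span $M=M_T$ satisfies $M\to\infty$ and $b=M/T\to0$.

The autocovariances $\Gamma(h)=\mathbb EX(t+h)X(t)^\top$ are absolutely summable, so $f(\omega)=\sum_h\Gamma(h)e^{-2\pi i\omega h}$ is continuous. Let $I_T(\omega)=T^{-1}\sum_{s,t=1}^TX(s)X(t)^\top e^{-2\pi i\omega(s-t)}$ be the periodogram, and let $w(x)=\int K(u)e^{2\pi iux}du$. The smoothed periodogram is
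$$\tilde f(\omega)=\int K(u)I_T(\omega-bu)\,du=\sum_{s,t=1}^Tq(s,t)X(s)X(t)^\top,\tag{1}$$
where $q(s,t)=T^{-1}w(b(s-t))e^{-2\pi i\omega(s-t)}$. Its fluctuations are measured by
$$\rho_T^2=\sum_{s,t}|q(s,t)|^2=\frac1T\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)|w(bh)|^2 .$$

For any $L>0$ we have $\rho_T^2\le\kappa^2(2L/M+1/T)+2\sup_{|x|>L}|w(x)|^2$. Hence $\rho_T\to0$ by the Riemann–Lebesgue lemma.

If $\int(1+u^2)K(u)^2du<\infty$, as for every bounded kernel of order two, then $w,w'\in L^2$. In that case $|w|^2$ is integrable and of bounded variation, so $\rho_T=O(M^{-1/2})$.

### 2.2. The shrinkage weight

For square-integrable random matrices $S$ and $D$, define
$$W(S,D)=\frac{\operatorname{var}(S)-\operatorname{cov}(S,D)}{\mathbb E\|S-D\|^2},\tag{2}$$
with $0/0=0$. Given a diagonal target $\widehat D(\omega)$, the optimal weight of [9] is $W_T(\omega)=W(\tilde f(\omega),\widehat D(\omega))$.

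### 2.3. The multivariate TFT bootstrap

Let $\omega_k=k/T$, with $k$ taken modulo $T$. The bootstrap is generated from $g_k=\tilde f(\omega_k)+\eta_k\mathrm{Id}$, where $\eta_k$ is the optional pre-regularization of [9].

**(A3)** The $\eta_k=\eta_{T-k}\ge0$ are functions of the data that make every $g_k$ positive semidefinite, and $\sup_{T,k}\mathbb E\eta_k^2<\infty$.

The theorems of [9] concern $\eta_k=0$, which is always admissible when $K\ge0$.

A real bootstrap series requires $g_{T-k}=\overline{g_k}$, which holds when $K$ is even. For other kernels, first average $\tilde f(\omega_k)$ with $\overline{\tilde f(-\omega_k)}$. This does not increase the bound on its mean squared error, which is all that the proofs use.

Let $Z_k$, $0\le k\le T/2$, be independent standard normal vectors, independent of the data. They are real for $k\in\{0,T/2\}$ and circular complex otherwise, and $Z_{T-k}=\overline{Z_k}$. Set
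$$Y_k=g_k^{1/2}Z_k,\qquad X^+(t)=T^{-1/2}\sum_kY_ke^{2\pi i\omega_kt}.\tag{3}$$
The eigenvector square root used in [9] gives the same law.

Let $\tilde f^+$ and $\widehat D^+$ be computed from $X^+$. We write $\mathbb E^+$, $\operatorname{var}^+$ and $\mathcal L^+$ for the mean, variance and law given the data. The estimate $\widehat W_T(\omega)$ is (2), evaluated under the conditional law of $(\tilde f^+(\omega),\widehat D^+(\omega))$. We also allow its Monte Carlo version, which uses the empirical law of any number $B=B_T$ of independent replicates.

## 3. Validity of the bootstrap weight

Our main result puts no condition on how the target is fitted. It asks only for the second moments that appear in (2).

**Theorem 3.1.** *Assume (A1)–(A3), and suppose that $f(\omega)$ is not diagonal. Let $\widehat D(\omega)$ and $\widehat D^+(\omega)$ be any diagonal targets with finite second moments, conditionally on the data for the latter. Then $W_T(\omega)=O(\rho_T)$ and $\widehat W_T(\omega)=O_p(\rho_T)$. In particular,*
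$$\widehat W_T(\omega)-W_T(\omega)=o_p(1).$$

This contains Theorem 5.3 of [9] whenever $C>0$. That theorem also assumes a nonsingular innovation covariance, a twice differentiable spectrum, undersmoothing, invertible marginals, and three conditions on the autoregressive orders. None of these is needed. For bounded kernels of order two we also obtain the rate $O_p(M^{-1/2})$.

The second result concerns the whole bootstrap distribution. Recall that the Mallows distance $d_2$ is the least $L^2$ distance between random elements with two given laws.

**Theorem 3.2.** *Assume (A1)–(A3) and $\max_k\mathbb E\eta_k^2\to0$. Then, at every frequency $\omega$,*
$$d_2\big\{\mathcal L(\tilde f(\omega)-\mathbb E\tilde f(\omega)),\ \mathcal L^+(\tilde f^+(\omega)-\mathbb E^+\tilde f^+(\omega))\big\}=o_p(\rho_T).$$

When $\rho_T=O(M^{-1/2})$, this is Theorem 5.1 of [9] with each estimator centered at its own mean. In [9] the bootstrap estimator is centered at $\tilde f(\omega)$ instead. Related results for other resampling schemes are given in [10, 12].

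The next result shows that neither the restriction in Theorem 3.1 nor the change of centering can be dropped.

**Proposition 3.3.** *Fix $\omega$. Let $X(t)$ be i.i.d. $N(0,\mathrm{Id})$ in $\mathbb R^2$, let $K$ be the Parzen kernel, and take $M=\lfloor\sqrt T\rfloor$ and $\eta_k=0$. There are orders $p_T\to\infty$ with $p_T\le\log T$ for which the following holds, with the diagonal Yule–Walker target of order $p_T$.*

1. *$W_T(\omega)\to1$, whereas $\liminf_T\Pr(|\widehat W_T(\omega)|\le1/2)>0$.*
2. *The $d_2$ distance between $\mathcal L(\sqrt M(\tilde f_{12}(\omega)-f_{12}(\omega)))$ and $\mathcal L^+(\sqrt M(\tilde f^+_{12}(\omega)-\tilde f_{12}(\omega)))$ does not tend to zero in probability.*

All hypotheses of Theorems 5.1–5.3 of [9] hold in this example. The spectrum is constant, the autoregressive coefficients vanish, and $M^5/T^4$, $p_T^3/T$ and $Mp_T/T$ all tend to zero. Part 1 therefore contradicts their Theorem 5.3 as printed, and part 2 contradicts their Theorem 5.1.

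## 4. Discussion

In fixed dimension and at a non-diagonal frequency, the bootstrap weight is consistent because it vanishes together with the optimal weight. The same is implicit in [9], where both weights are approximated by $\operatorname{var}(\tilde f)/(\operatorname{var}(\tilde f)+C^2)$. Like [9], we make no claim about the ratio of the two weights or about growing dimension. We do not classify the behavior at all diagonal frequencies, and we neither use nor reprove Theorem 5.2 of [9].

Both failures in Proposition 3.3 arise because the bootstrap treats the noise in $\tilde f$ as signal. When $f(\omega)$ is diagonal, the off-diagonal noise looks like misspecification of the target. Smoothing the noise a second time also creates a random bias as large as the standard deviation. The latter effect is the familiar reason for the wider pilot bandwidth of Franke and Härdle [10].

## Appendix A: Proof of the main theorem

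**Lemma A.1.** *If $D$ is diagonal and $\operatorname{off}(\mathbb ES)\ne0$, then*
$$|W(S,D)|\le\frac{\operatorname{sd}(S)}{2\|\operatorname{off}(\mathbb ES)\|}.$$

*Proof.* Put $\sigma=\operatorname{sd}(S-D)$ and $\beta=\|\mathbb E(S-D)\|\ge\|\operatorname{off}(\mathbb ES)\|$. The numerator of (2) equals $\operatorname{cov}(S,S-D)$, so its modulus is at most $\sigma\operatorname{sd}(S)$. The denominator is positive and equals $\sigma^2+\beta^2\ge2\sigma\beta$. ∎

The second lemma is the usual orthogonality argument for quadratic statistics, which goes back to Hoeffding [11].

**Lemma A.2.** *Let $(U_m,V_m)$ be finitely many pairs of centered random vectors with finite fourth moments. Suppose that the pairs fall into independent classes of size at most two. Then, for complex numbers $a_{mn}$,*
$$\operatorname{var}\Big(\sum_{m,n}a_{mn}U_mV_n^*\Big)\le8\sum_{m,n}|a_{mn}|^2\,\mathbb E\big(\|U_m\|^2\|V_n\|^2\big).$$

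*Proof.* Group the terms by the unordered pair of classes containing $m$ and $n$. Terms in different groups are uncorrelated: either they are independent, or some class supplies exactly one of their four centered factors. Each group has at most eight terms, so Cauchy–Schwarz within each group gives the bound. ∎

**Proof of Theorem 3.1.**

*Step 1: The data.* Inserting (A1) into (1) gives
$$\tilde f(\omega)=\sum_{u,v}\Psi_u\Big[\sum_{s,t}q(s,t)\varepsilon(s-u)\varepsilon(t-v)^\top\Big]\Psi_v^\top .\tag{4}$$
By Lemma A.2, each bracket has standard deviation at most $c\rho_T$. Minkowski's inequality then gives $\operatorname{sd}(\tilde f(\omega))\le c\rho_T$, uniformly in $\omega$.

Since $|w|\le\kappa$ and $w(bh)\to1$ for each $h$, dominated convergence gives
$$\sup_\lambda\|\mathbb E\tilde f(\lambda)-f(\lambda)\|\le\sum_h\big|1-(1-|h|/T)_+w(bh)\big|\,\|\Gamma(h)\|\to0 .$$
Hence $r_T^2:=\sup_\lambda\mathbb E\|\tilde f(\lambda)-f(\lambda)\|^2\to0$. As $\operatorname{off}(f(\omega))\neq0$, Lemma A.1 yields $W_T(\omega)=O(\rho_T)$.

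*Step 2: The bootstrap.* By (1) and (3),
$$\tilde f^+(\omega)=\sum_{k,l}H_{kl}Y_kY_l^*,\qquad H_{kl}=\frac1T\sum_{s,t}q(s,t)e^{2\pi i(\omega_ks-\omega_lt)} .\tag{5}$$
Parseval's identity gives $\sum|H_{kl}|^2=\rho_T^2$. Also $\mathbb E\|Y_k\|^4\le c\,\mathbb E\|g_k\|^2\le c$, by Step 1 and (A3). Apply Lemma A.2 given the data, with classes $\{k,T-k\}$, and take expectations:
$$\mathbb E\operatorname{var}^+(\tilde f^+(\omega))\le c\rho_T^2.\tag{6}$$

The bootstrap mean is $\mathbb E^+\tilde f^+(\omega)=\sum_kH_{kk}g_k$, where
$$H_{kk}=\int K(u)F_k(\omega-bu)\,du,\qquad F_k(\alpha)=\Big|\frac1T\sum_{t=1}^Te^{2\pi i(\omega_k-\alpha)t}\Big|^2 .$$
The Fejér weights $F_k(\alpha)$ sum to one. Those with $\omega_k$ at circular distance at least $\delta$ from $\alpha$ sum to at most $1/(T\sin^2\pi\delta)$. So $\sum_kF_k(\alpha)f(\omega_k)\to f(\alpha)$ uniformly, and therefore
$$\sum_kH_{kk}f(\omega_k)\to f(\omega),\qquad\sum_k|H_{kk}|\le\kappa .$$
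The $\eta_k$ affect only the diagonal, so
$$\mathbb E\big\|\operatorname{off}\big(\mathbb E^+\tilde f^+(\omega)-f(\omega)\big)\big\|\le\kappa r_T+o(1)\to0.\tag{7}$$
Lemma A.1, applied given the data, now yields $\widehat W_T(\omega)=O_p(\rho_T)$.

*Step 3: Finitely many replicates.* The empirical mean $\hat m$ and empirical variance $\hat v$ of the $B$ replicates of $\tilde f^+(\omega)$ satisfy
$$\mathbb E^+\big(\hat v+\|\hat m-\mathbb E^+\tilde f^+(\omega)\|^2\big)=\operatorname{var}^+(\tilde f^+(\omega)).\tag{8}$$
By (6) and (7), $\hat v=O_p(\rho_T^2)$ and $\operatorname{off}(\hat m)\to\operatorname{off}(f(\omega))$ in probability. Apply Lemma A.1 to the empirical law. ∎

## Appendix B: The centered bootstrap distribution

We use three standard facts.

- In finite dimension, convergence in $d_2$ is equivalent to weak convergence together with convergence of the second moment of the norm [3, Lemma 8.3].
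- For positive semidefinite matrices, $\|A_1^{1/2}-A_2^{1/2}\|_{\rm op}^2\le\|A_1-A_2\|_{\rm op}$ [2, Theorem X.1.1].
- The $L^n$ norm of a centered Gaussian quadratic form is at most a constant, depending only on $n$, times its $L^2$ norm.

Step 2 below is Lindeberg's replacement method for multilinear forms, as in Rotar' [16] and Mossel, O'Donnell and Oleszkiewicz [15].

**Proof of Theorem 3.2.** Write $Q(x)=\sum_{s,t}q(s,t)x(s)x(t)^\top$. We have $|q|\le\kappa/T$, and $T\rho_T^2\to\infty$ by Fatou's lemma.

For $\xi=(\xi(1),\dots,\xi(T))$, let $x_\xi(t)=\sum_u\Psi_u\xi(t-u)$, with the argument of $\xi$ reduced modulo $T$. Let $\zeta(1),\dots,\zeta(T)$ be i.i.d. centered Gaussian vectors with the covariance of $\varepsilon(1)$, independent of $\varepsilon$. We show that consecutive members of
$$Q(X),\quad Q(x_\varepsilon),\quad Q(x_\zeta),\quad Q(X^+)$$
have centered laws at distance $o_p(\rho_T)$, the last law being conditional on the data.

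*Step 1: From $X$ to $x_\varepsilon$.* Expand both forms as in (4). The brackets with index $(u,v)$ differ in at most $(|u|+|v|)T$ terms. By Lemma A.2, their difference has standard deviation at most
$$c\min\big\{\rho_T,\sqrt{(|u|+|v|)/T}\big\}.$$
After division by $\rho_T$, this is bounded and tends to zero for each $(u,v)$. Dominated convergence gives $\operatorname{sd}(Q(X)-Q(x_\varepsilon))=o(\rho_T)$.

*Step 2: From $x_\varepsilon$ to $x_\zeta$.* Write $Q(x_\xi)=\sum_{s,t}\Lambda_{st}(\xi(s),\xi(t))$. The bilinear map $\Lambda_{st}$ has norm at most
$$\beta_{st}=\sum_{u,v}\|\Psi_u\|\|\Psi_v\|\,|q(s+u,t+v)|,$$
with the arguments of $q$ reduced modulo $T$. Thus $\beta_{st}\le c/T$, and $\sum\beta_{st}^2\le c\rho_T^2$ by Minkowski's inequality.

The terms with $s=t$ have total variance $O(1/T)=o(\rho_T^2)$. It therefore suffices to consider the centered statistic
$$R(\xi)=\rho_T^{-1}\sum_{s\ne t}\Lambda_{st}(\xi(s),\xi(t)).$$
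Its second moment is bounded, and is the same for $\xi=\varepsilon$ and $\xi=\zeta$.

Replace the $\varepsilon(s)$ by the $\zeta(s)$ one at a time. At stage $s$ we have $R=U+V\xi(s)$, with $(U,V)$ independent of $\xi(s)$. The linear map $V$ is a sum of independent centered terms, so
$$\mathbb E\|V\|^4\le c\iota_s^2,\qquad\iota_s=\rho_T^{-2}\sum_t(\beta_{st}^2+\beta_{ts}^2).$$
Let $\varphi$ be a bounded function with three bounded derivatives. In its Taylor expansion about $U$, the expected terms of order at most two agree for $\varepsilon(s)$ and $\zeta(s)$. Since $\sum_s\iota_s\le c$ and $\max_s\iota_s\le c/(T\rho_T^2)$,
$$|\mathbb E\varphi(R(\varepsilon))-\mathbb E\varphi(R(\zeta))|\le c\sum_s\iota_s^{3/2}\le c(T\rho_T^2)^{-1/2}\to0 .$$

The fourth moments of $R(\zeta)$ are bounded. So every subsequence has a further subsequence along which $R(\zeta)$ converges in law and in second moment. Along it, $R(\varepsilon)$ has the same limits. Hence the $d_2$ distance between their laws tends to zero.

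*Step 3: From $x_\zeta$ to $X^+$.* The discrete Fourier transform shows that $x_\zeta$ has the law of (3) with $Y_k$ replaced by $Y_k^0=f(\omega_k)^{1/2}Z_k$. Couple the two series by using the same $Z_k$. By (5), the difference of the two forms is
$$\sum_{k,l}H_{kl}\big\{(Y_k-Y_k^0)Y_l^*+Y_k^0(Y_l-Y_l^0)^*\big\}.$$
By Lemma A.2 and Cauchy–Schwarz, its expected conditional variance is at most $c\rho_T^2\max_k(\mathbb E\|Y_k-Y_k^0\|^4)^{1/2}$. The square-root inequality gives
$$\mathbb E\|Y_k-Y^0_k\|^4\le c\,\mathbb E\|g_k-f(\omega_k)\|^2\le c\big(r_T^2+\max_l\mathbb E\eta_l^2\big)\to0 .$$
Markov's inequality and the triangle inequality for $d_2$ complete the proof. ∎

## Appendix C: The counterexample

**Proof of Proposition 3.3.** The Parzen kernel is $K(u)=\frac34\{\sin(\pi u/2)/(\pi u/2)\}^4$. It is bounded, even, nonnegative and of order two. Its lag window $w$ is real and continuous, equals one at zero, and vanishes outside $[-1,1]$.

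*Step 1: The bootstrap mean.* Let $\widehat\Gamma(h)=T^{-1}\sum_{s-t=h}X(s)X(t)^\top$, so that $\tilde f(\lambda)=\sum_hw(bh)\widehat\Gamma(h)e^{-2\pi i\lambda h}$. For $M>2$ and $|s-t|\le1/b$, Fourier inversion gives
$$\mathbb E^+X^+(s)X^+(t)^\top=w(b(s-t))\widehat\Gamma(s-t).$$
Thus
$$G:=\mathbb E^+\tilde f^+_{12}(\omega)=\sum_h(1-|h|/T)\,w(bh)^2\,\widehat\Gamma_{12}(h)e^{-2\pi i\omega h}.$$

Put $G'=G-\tilde f_{12}(\omega)$. The $\widehat\Gamma_{12}(h)$ are centered and uncorrelated, with variances $(T-|h|)/T^2$. By Riemann sums,
$$M\mathbb E|\tilde f_{12}(\omega)|^2\to\int w^2,\qquad M\mathbb E|G|^2\to\int w^4,\qquad M\mathbb E|G'|^2\to\int(w^2-w)^2.\tag{9}$$
All three limits are positive.

Given the series $X_2$, the variable $G$ is centered Gaussian. Its conditional variance $\tau$ is a nonnegative Gaussian quadratic form, so $\mathbb E\tau^2\le3(\mathbb E\tau)^2$. The Paley–Zygmund inequality gives $\Pr(\tau\ge\mathbb E\tau/2)\ge1/12$. On this event, the real or the imaginary part of $G$ has conditional variance at least $\mathbb E|G|^2/4$. The same argument applies to $G'$. Consequently, for every $x>0$,
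$$\liminf_T\Pr(\sqrt M|G|\ge x)>0,\qquad\liminf_T\Pr(\sqrt M|G'|\ge x)>0.\tag{10}$$

The means of the two laws in part 2 are $0$ and $\sqrt M\,G'$. Since $d_2$ dominates the distance between means, part 2 follows.

*Step 2: The estimated weight.* Theorem 3.2 gives $\operatorname{sd}^+(\tilde f^+(\omega))=\operatorname{sd}(\tilde f(\omega))+o_p(\rho_T)$. So there is a constant $L$ such that $2M\operatorname{var}^+(\tilde f^+(\omega))\le L^2$ with probability tending to one. By (10), this inequality and $\sqrt M|G|\ge2L$ hold together on an event whose probability has a positive lower limit. On that event, Lemma A.1 gives $|\widehat W_T(\omega)|\le1/2$.

For the Monte Carlo version, use (8) and Markov's inequality on the same event. With conditional probability at least $1/2$, we have $\hat v\le L^2/M$ and $|\hat m_{12}|\ge L/\sqrt M$. Lemma A.1 again gives $|\widehat W_T(\omega)|\le1/2$.

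*Step 3: The optimal weight.* Fix an order $p$ and one coordinate. Let $x\in\mathbb R^T$ be its sample and $\hat\gamma_h$ its sample autocovariances. The Yule–Walker spectrum is $\hat d=\hat\sigma^2/|\phi(e^{-2\pi i\omega})|^2$, where $\phi=\phi_p$ is given by the Durbin–Levinson recursion [7, Chapter 8]:
$$\phi_0=1,\qquad\phi_k(z)=\phi_{k-1}(z)-\alpha_kz^k\phi_{k-1}(1/z),\qquad\hat\sigma^2=\hat\gamma_0\prod_{k=1}^p(1-\alpha_k^2).$$
Here $|\alpha_k|<1$, and $\phi(z)=\prod_{j=1}^p(1-z_jz)$ with $|z_j|<1$. On the unit circle it follows that $|\phi|\ge\prod(1-|\alpha_k|)\ge2^{-p}\hat\sigma^2/\hat\gamma_0$.

Let $J$ be the nilpotent lag operator on $\mathbb C^T$. The geometric series gives $\|(\mathrm{Id}-z_jJ)^{-1}\|_{\rm op}\le T$. Since $T\hat\sigma^2$ is the residual sum of squares of the zero-padded sample,
$$T\hat\sigma^2\ge\|\phi(J)x\|^2\ge T^{-2p}\,T\hat\gamma_0.$$
Combining the two bounds yields
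$$0\le\hat d\le(2T)^{2p}\hat\gamma_0.\tag{11}$$

In a neighborhood of $(1,0,\dots,0)$, $\hat d$ is a Lipschitz function of $(\hat\gamma_0,\dots,\hat\gamma_p)$, and it equals one at that point. The deviations from that point are centered Gaussian quadratic forms with variance $O(1/T)$. They therefore leave the neighborhood with probability $O(T^{-n})$ for every $n$. Together with (11) and Cauchy–Schwarz, this gives $\mathbb E|\hat d-1|^2=O(1/T)$ for each fixed $p$.

If $p_T\to\infty$ slowly enough, we thus have $p_T\le\log T$ and $\mathbb E\|\widehat D(\omega)-\mathrm{Id}\|^2=o(1/M)$. On the other hand, $\mathbb E\tilde f(\omega)=\mathrm{Id}$, and $M\operatorname{var}(\tilde f(\omega))$ is bounded away from zero by (9). The numerator and the denominator of $W_T(\omega)$ are then both $\operatorname{var}(\tilde f(\omega))(1+o(1))$. Hence $W_T(\omega)\to1$. ∎

## References

[1] BERK, K. N. (1974). Consistent autoregressive spectral estimates. *The Annals of Statistics* **2** 489–502.

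[2] BHATIA, R. (1997). *Matrix Analysis*. Springer.

[3] BICKEL, P. and FREEDMAN, D. (1981). Some asymptotic theory for the bootstrap. *The Annals of Statistics* **9** 1196–1217.

[4] BÖHM, H. and VON SACHS, R. (2008). Structural shrinkage of nonparametric spectral estimators for multivariate time series. *Electronic Journal of Statistics* **2** 696–721.

[5] BÖHM, H. and VON SACHS, R. (2009). Shrinkage estimation in the frequency domain of multivariate time series. *Journal of Multivariate Analysis* **100** 913–935.

[6] BRILLINGER, D. (2001). *Time Series: Data Analysis and Theory*. SIAM.

[7] BROCKWELL, P. J. and DAVIS, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

[8] FIECAS, M. and OMBAO, H. (2011). The generalized shrinkage estimator for the analysis of functional connectivity of brain signals. *The Annals of Applied Statistics* **5** 1102–1125.

[9] FIECAS, M. and VON SACHS, R. (2014). Data-driven shrinkage of the spectral density matrix of a high-dimensional time series. *Electronic Journal of Statistics* **8** 2975–3003.

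[10] FRANKE, J. and HÄRDLE, W. (1992). On bootstrapping kernel spectral estimates. *The Annals of Statistics* **20** 121–145.

[11] HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19** 293–325.

[12] JENTSCH, C. and POLITIS, D. N. (2015). Covariance matrix estimation and linear process bootstrap for multivariate time series of possibly increasing dimension. *The Annals of Statistics* **43** 1117–1140.

[13] KIRCH, C. and POLITIS, D. N. (2011). TFT-bootstrap: Resampling time series in the frequency domain to obtain replicates in the time domain. *The Annals of Statistics* **39** 1427–1470.

[14] LEDOIT, O. and WOLF, M. (2003). Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. *Journal of Empirical Finance* **10** 603–621.

[15] MOSSEL, E., O'DONNELL, R. and OLESZKIEWICZ, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* **171** 295–341.

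[16] ROTAR', V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis* **9** 511–530.
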